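# A Short Proof of the Existence Condition for Bounded Disturbance Observers, with Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the rank condition of Li, Cong and Dong for the existence of a bounded Disturbance Observer (DO) for a linear discrete-time system with bounded disturbance increments. We give a short proof that uses only elementary linear algebra and yields an explicit finite-memory observer. The condition is sufficient as stated, for every range of the initial state. Its necessity, as stated in the arXiv version of their paper, is false in two independent ways, and we give a counterexample to each. We prove necessity when the initial state is unrestricted and the test has $n+1$ block rows instead of $n$, where $n$ is the state dimension. Under the same hypothesis on the initial state, we identify exactly the systems for which $n$ rows give the wrong answer. For a bounded initial range, the same argument gives a different rank condition. It is always sufficient, and with $n+2$ block rows it is necessary if the initial range has an interior point and the increment ranges contain balls of a common radius.

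**Index Terms:** Disturbance observer, boundedness, set-membership estimation, functional observability.

## I. Introduction

### A. Motivation and Related Work

A disturbance observer estimates an unknown input from the known inputs and the measurements. In discrete time, the latest change of the disturbance has not yet reached the output, so the error cannot in general tend to zero. The basic question is whether it can be kept bounded.

Earlier existence conditions fall into two classes.

- **Conditions for a given observer structure.** Chang [2] estimates the state and the disturbance together, assuming that the augmented system is observable. Kim and Rew [3] and Su and Chen [4] treat reduced-order observers, and their conditions decide whether an observer of the chosen form exists.
- **Conditions for arbitrary observers.** Li, Cong and Dong [1] pose the question for all causal estimators, using the uncertain variables of [5]. Their main result, [1, Theorem 1], states that a bounded DO exists if and only if an explicit rank condition holds. The proof uses an observability decomposition, a boundedness theorem for set-membership filters [6], and an induction along the filtering recursion of [7].

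This paper gives a direct proof of that criterion. The proof also exposes two hypotheses that the statement needs. Throughout, [1] means the arXiv text. We have not consulted the journal version, and our corrections make no claim about it.

### B. Our Contributions

The proof rests on one alternative. Either a fixed linear combination of consecutive outputs recovers every constant disturbance, or some nonzero constant disturbance can remain invisible forever. In the first case, that combination is a bounded DO. In the second, no estimator can determine the invisible constant if the initial state is unrestricted. The results are as follows.

- We prove the sufficiency in [1, Theorem 1] without any added hypothesis, and with an explicit error bound. We prove necessity for an unrestricted initial state and a window of $n+1$ outputs (Theorem 1). The proof is in Appendix A.
- We show that necessity as printed is false. For an unrestricted initial state, the window of $n$ outputs used in [1] fails for exactly one class of systems, all observable and with an output matrix of rank one (Corollary 1 and Example 1). For a bounded initial range, necessity can fail for every window length (Example 2).
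- For a bounded initial range, we give a criterion in which ramps replace constants (Theorem 2). Its necessity assumes that the initial range has an interior point and that the increment ranges contain balls of a common radius.

### C. Notation and Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $D(\mathcal S)$ for the diameter of a set, and $[\![\mathbf x]\!]$ for the range of an uncertain variable. Given a window length $m$, the symbol $\operatorname{col}(v_j)$ denotes the vertical stack of $v_0,\dots,v_{m-1}$. Block rows and block columns are numbered from $0$.

## II. System Model and Problem Description

As in [1], consider

$$x_{k+1}=\Phi x_k+\Gamma u_k+Gd_k, \tag{1}$$

$$y_k=\Xi x_k, \tag{2}$$

$$d_{k+1}=d_k+\Delta d_k, \tag{3}$$

for $k\ge0$. Here $x_k\in\mathbb R^n$ is the state, $u_k\in\mathbb R^p$ is a known input, $d_k\in\mathbb R^q$ is the disturbance, and $y_k\in\mathbb R^l$ is the measurement. The known, nonempty ranges are

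$$[\![\mathbf x_0]\!]=\mathcal X_0\subseteq\mathbb R^n,\qquad [\![\mathbf d_0]\!]=\mathbb R^q,\qquad [\![\Delta\mathbf d_k]\!]=\mathcal W_k,$$

with $D(\mathcal W_k)\le D_\Delta<\infty$ for all $k$.

**Assumption 1 (Unrelatedness).** For every $k$, the joint range of $\mathbf x_0,\mathbf d_0,\Delta\mathbf d_0,\dots,\Delta\mathbf d_k$ is the product of their ranges.

This is the form of unrelatedness used in Algorithm 1 and Appendix A of [1]. The further assumption $\operatorname{rank}G=q$ made there will not be needed.

A solution of (1)–(3) is *admissible* if $x_0\in\mathcal X_0$ and $\Delta d_k\in\mathcal W_k$ for all $k$. A *record* is the input-output sequence of an admissible solution. Given a record, the posterior range $[\![\mathbf d_k]\!]^+$ is the set of values $d_k$ of all admissible solutions that share its data $u_{0:k-1},y_{0:k}$. A DO is any sequence of maps $(u_{0:k-1},y_{0:k})\mapsto\hat d_k$.

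**Definition 1 (Bounded DO [1]).** A DO is bounded if, for every record,

$$\limsup_{k\to\infty}\ \sup_{d_k\in[\![\mathbf d_k]\!]^+}\|\hat d_k-d_k\|<\infty. \tag{4}$$

**Problem 1.** When does a bounded DO exist if $\mathcal X_0=\mathbb R^n$?

**Problem 2.** When does a bounded DO exist if $\mathcal X_0$ is bounded?

The statement in [1] places no restriction on $\mathcal X_0$, but the two problems have different answers. They are treated in Sections III and IV, and Section V gives the counterexamples.

## III. Analysis of the Existence Condition

### A. Existence Condition for an Unrestricted Initial State

For $m\ge1$, define

$$O_m=\operatorname{col}(\Xi\Phi^j),\qquad T_m=\bar I_mO_mG=\operatorname{col}\Big(\sum_{i<j}\Xi\Phi^iG\Big), \tag{5}$$

where $\bar I_m$ has blocks $I_l$ strictly below the block diagonal and zeros elsewhere. The matrices $O$ and $\bar IOG$ of [1] are $O_n$ and $T_n$.

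Let $O_0$ be the empty matrix, and let $\nu\le n$ be the least index with $\ker O_\nu=\ker O_n$. By the Cayley–Hamilton theorem,

$$j\ge\nu\ \text{ and }\ O_jv=0\quad\Longrightarrow\quad \Xi\Phi^iv=0\ \text{ for all } i\ge0. \tag{6}$$

Let $H_m$ be the $m\times m$ block matrix whose $(j,i)$ block is $\Xi\Phi^{j-1-i}$ for $i<j$ and zero otherwise. Iterating any recursion $\xi_{k+1}=\Phi\xi_k+v_k$ gives

$$\operatorname{col}(\Xi\xi_{s+j})=O_m\xi_s+H_m\operatorname{col}(v_{s+j}). \tag{7}$$

For a constant vector $b$, we have $H_m\operatorname{col}(Gb)=T_mb$.

**Lemma 1.** Let $M$ and $N$ have equally many rows, and let $N$ have $q$ columns. If $\operatorname{rank}[M\ \ N]=\operatorname{rank}M+q$, there is a matrix $P$ with $PM=0$ and $PN=I_q$. Otherwise, there are vectors $a$ and $b\ne0$ with $Ma+Nb=0$.

*Proof.* The rank equality says that the columns of $N$ are independent modulo the column space of $M$. If they are, adjoining a basis of that space gives an independent list, on which a linear map $P$ can be prescribed freely. If they are not, a dependence gives $a$ and $b$. ∎

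The condition of interest is

$$\operatorname{rank}[O_m\ \ T_m]=\operatorname{rank}O_m+q. \tag{8}$$

When it holds, choose $P$ with $PO_m=0$ and $PT_m=I_q$. Fix any $x_0^\circ\in\mathcal X_0$ and $\Delta d_k^\circ\in\mathcal W_k$, and set $d_0^\circ=0$. Running (1)–(3) with the actual input gives a *reference solution* $(x^\circ,d^\circ,y^\circ)$, which the observer can compute. Put $\hat d_k=0$ for $k<m-1$, and otherwise

$$\hat d_k=d_k^\circ+P\operatorname{col}(y_{s+j}-y^\circ_{s+j}),\qquad s=k-m+1. \tag{9}$$

**Theorem 1 (Existence condition).**

(a) Let $\mathcal X_0$ and $m\ge1$ be arbitrary. If (8) holds, then (9) is a bounded DO, and every admissible solution satisfies

$$\|\hat d_k-d_k\|\le m^{3/2}\,\|PH_m\|\,\|G\|\,D_\Delta,\qquad k\ge m-1. \tag{10}$$

(b) Let $\mathcal X_0=\mathbb R^n$ and $m\ge\nu+1$. If (8) fails, then $[\![\mathbf d_k]\!]^+$ contains a line for every record and every $k$, so no DO is bounded.

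In particular, for $\mathcal X_0=\mathbb R^n$, a bounded DO exists if and only if (8) holds with $m=n+1$.

*Proof.* See Appendix A. ∎

**Remark 1.** For $\mathcal X_0=\mathbb R^n$ and $m\ge\nu+1$, the observer (9) is complete in the sense of [1]: it is defined and bounded whenever any bounded DO exists. It also has finite memory. By (7) and $PO_m=0$, the reference state cancels. For instance, if $0\in\mathcal W_k$ for all $k$, taking $d^\circ\equiv0$ gives

$$\hat d_k=P\big[\operatorname{col}(y_{s+j})-H_m\operatorname{col}(\Gamma u_{s+j})\big].$$

The last block column of $H_m$ is zero, so $u_k$ is not used.

The statement in [1] is the equivalence with $m=n$. Its exact scope for an unrestricted initial state is as follows.

**Corollary 1.** Let $\mathcal X_0=\mathbb R^n$. Condition (8) with $m=n$ is equivalent to the existence of a bounded DO, except when $(\Phi,\Xi)$ is observable, $\operatorname{rank}\Xi=1$, and

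$$\operatorname{rank}\begin{bmatrix}\Phi-I&G\\ \Xi&0\end{bmatrix}=n+q. \tag{11}$$

In that case a bounded DO exists, but (8) fails for $m=n$.

*Proof.* If $\nu\le n-1$, Theorem 1 applies with $m=n$.

If $\ker O_j=\ker O_{j+1}$, this subspace is $\Phi$-invariant and lies in $\ker\Xi$, so $\nu\le j$. Hence $\nu=n$ forces the ranks of $O_0,\dots,O_n$ to increase strictly, that is, $\operatorname{rank}O_j=j$. The pair is then observable and $\operatorname{rank}\Xi=1$.

It remains to consider observable pairs with $\operatorname{rank}\Xi=1$. Each block row of $[O_n\ \ T_n]$ has rank at most one, while $\operatorname{rank}O_n=n$. Thus (8) fails for $m=n$.

Subtracting consecutive block rows shows that $O_{n+1}a+T_{n+1}b=0$ is equivalent to

$$\Xi a=0,\qquad O_n\big((\Phi-I)a+Gb\big)=0.$$

By observability, this says that $(a,b)$ lies in the kernel of the matrix in (11). Observability also shows that $b=0$ forces $a=0$. So (8) holds for $m=n+1$ exactly when (11) holds, and Theorem 1 finishes the proof. ∎

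The exception is not a degenerate one, since a generic system with $l=q=1$ belongs to it. The numerical example in [1] has $\operatorname{rank}\Xi=2$ and is unaffected.

### B. Comparison to Existing Results

The form of condition (8) is due to [1], and the proof there also solves for a matrix $P$ as above. It then transfers $P$ to the observable part of an augmented system and invokes [6]. Here $P$ is applied directly to the measurements, which removes the decomposition and the filtering theory from the sufficiency proof. For necessity, one invisible solution replaces the induction on posterior sets.

The two corrections correspond to two steps in Appendix A of [1]. Equation (39) there treats $[O_n\ \ T_n]$ as the full observability matrix of a system with $n+q$ states, and Example 1 shows that it can be too short. The base case of the induction treats a component of $\mathbf d_0$ as unrelated to the observable coordinates, which fails in Example 2.

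The ingredients of our proof are classical.

- For $m\ge\nu+1$, condition (8) expresses functional observability [8], [9] of $d$ in the noise-free augmented system. The equivalence between such a rank test and exact reconstruction is proved, in continuous time, in [9, Theorem 1].
- Annihilating the state in a window of outputs is the parity-space idea of Chow and Willsky [10]. Rank tests of this shape go back to system inversion [11]. Window bounds for observable systems also underlie [6].
- Inputs that produce zero output are the standard obstruction to unknown-input estimation [12]. Condition (11) is familiar from disturbance models in offset-free control [13].

None of these results is used below. What we add is the direct argument, the corrected scope of the criterion, and Theorem 2, which we have not found in the literature.

## IV. Existence Condition for a Bounded Initial Range

The invisible solution behind Theorem 1(b) may need a nonzero initial state. If $\mathcal X_0$ is bounded, as it is in [6], that solution cannot be scaled without limit. The obstruction is then an invisible ramp, which grows however small its initial data are.

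Define $U_m=\bar I_mT_m$. Its $j$th block is $\sum_{i<j}i\,\Xi\Phi^{j-1-i}G$, so

$$H_m\operatorname{col}(jGc)=U_mc\qquad\text{for all }c\in\mathbb R^q. \tag{12}$$

Consider the condition

$$\operatorname{rank}[O_m\ \ T_m\ \ U_m]=\operatorname{rank}[O_m\ \ T_m]+q. \tag{13}$$

When it holds, Lemma 1 gives $Q$ with $QO_m=0$, $QT_m=0$ and $QU_m=I_q$. With the reference solution of Section III, put $\hat d_k=0$ for $k<m-1$, and otherwise

$$\hat d_k=d_k^\circ+Q\operatorname{col}(\eta_{s+j}),\qquad \eta_k=\sum_{i<k}(y_i-y_i^\circ),\qquad s=k-m+1. \tag{14}$$

**Theorem 2 (Bounded initial range).** Let $\mathcal X_0$ be bounded.

(a) If (13) holds for some $m\ge1$, then (14) is a bounded DO, and every admissible solution satisfies

$$\|\hat d_k-d_k\|\le\sqrt m\,\|QH_m\|\big(m^2\|G\|D_\Delta+D(\mathcal X_0)\big),\qquad k\ge m-1. \tag{15}$$

(b) Suppose that, for some $\varepsilon>0$, the set $\mathcal X_0$ and every $\mathcal W_k$ contain a closed ball of radius $\varepsilon$. If (13) fails for some $m\ge\nu+2$, then no DO is bounded.

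In particular, under the ball hypothesis of (b), a bounded DO exists if and only if (13) holds with $m=n+2$.

*Proof.* See Appendix B. ∎

## V. Examples

Both examples have $l=q=1$, $\Gamma=0$ and $\mathcal W_k=[-1,1]$. Both satisfy all the assumptions of [1].

**Example 1 (The window of $n$ outputs is too short).** Let $\mathcal X_0=\mathbb R^n$, for any $n\ge1$. With $e_i$ the standard basis, take the delay line

$$\Phi e_i=e_{i+1}\ \ (i<n),\qquad \Phi e_n=0,\qquad G=e_1,\qquad \Xi=e_n^\top.$$

Then $y_k=d_{k-n}$ for $k\ge n$, so the estimate $\hat d_k=y_k$ has error at most $n$. However, $T_n=0$, so the condition of [1] fails. With $m=n+1$, condition (8) holds for $P=[0\ \cdots\ 0\ \ 1]$, and (9) with the zero reference solution is exactly this estimate.

**Example 2 (The initial range matters).** Let

$$\Phi=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad G=\begin{bmatrix}1\\0\end{bmatrix},\qquad \Xi=\begin{bmatrix}1&-1\end{bmatrix}.$$

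The constant solution $x_k=(1,1)^\top$, $d_k=1$ has zero output, so (8) fails for every $m$. By Theorem 1, no bounded DO exists when $\mathcal X_0=\mathbb R^2$.

Now let $\mathcal X_0=[-1,1]^2$. Since $y_i=x_{i+1}^{(2)}-x_i^{(2)}$, summation gives

$$\hat d_k:=\sum_{i<k}y_i=d_{k-2}-x_0^{(2)},\qquad k\ge2.$$

This estimate has error at most $3$, so a bounded DO exists. In agreement with Theorem 2,

$$[O_4\ \ T_4\ \ U_4]=\begin{bmatrix}1&-1&0&0\\-1&0&1&0\\0&0&0&1\\0&0&0&1\end{bmatrix}$$

satisfies (13) with $Q=[0\ \ 0\ \ 0\ \ 1]$.

## VI. Conclusion

For an unrestricted initial state, a bounded DO exists exactly when no nonzero constant disturbance can be hidden from the output. This is the criterion of [1] with one more block row, and it has a short elementary proof. For a bounded initial range, under the ball hypothesis of Theorem 2, ramps take the place of constants. Theorem 1(a) applies to every initial range, but we do not claim a necessary and sufficient condition outside these two settings.

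## Appendix A: Proof of Theorem 1

*Step 1 (Sufficiency).* Take any admissible solution, and let a tilde denote its difference from the reference solution. The input cancels, and

$$\tilde x_{k+1}=\Phi\tilde x_k+G\tilde d_k,\qquad \tilde y_k=\Xi\tilde x_k,\qquad \|\tilde d_{k+1}-\tilde d_k\|\le D_\Delta. \tag{16}$$

Let $s=k-m+1\ge0$. Writing $\tilde d_{s+j}=\tilde d_k+(\tilde d_{s+j}-\tilde d_k)$ in (7) gives

$$\operatorname{col}(\tilde y_{s+j})=O_m\tilde x_s+T_m\tilde d_k+H_m\operatorname{col}\big(G(\tilde d_{s+j}-\tilde d_k)\big).$$

Multiply by $P$ and use (9) to obtain

$$\hat d_k-d_k=PH_m\operatorname{col}\big(G(\tilde d_{s+j}-\tilde d_k)\big).$$

Each of the $m$ stacked blocks has norm at most $m\|G\|D_\Delta$. This proves (10), and hence (4).

*Step 2 (Necessity).* If (8) fails, Lemma 1 gives $a$ and $b\ne0$ with $O_ma+T_mb=0$. Define

$$\bar x_0=a,\qquad \bar x_{j+1}=\Phi\bar x_j+Gb.$$

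By (7), $\Xi\bar x_j=0$ for $0\le j\le m-1$. The differences satisfy $\bar x_{j+1}-\bar x_j=\Phi^jv$ with $v=\bar x_1-\bar x_0$, so $O_{m-1}v=0$. Since $m-1\ge\nu$, (6) shows that $\Xi\bar x_j$ is constant in $j$. It is therefore zero for all $j$.

Let $(x_j,d_j)$ be an admissible solution and $t\in\mathbb R$. Then $(x_j+t\bar x_j,\ d_j+tb)$ is a solution with the same inputs, outputs and increments. It is admissible because $x_0$ and $d_0$ are unrestricted. Thus $[\![\mathbf d_k]\!]^+$ contains the line $d_k+\mathbb Rb$, and the supremum in (4) is infinite for every $k$ and every DO. ∎

## Appendix B: Proof of Theorem 2

*Step 1 (Sufficiency).* Use the notation of (16), and set $\xi_k=\sum_{i<k}\tilde x_i$ and $\sigma_k=\sum_{i<k}\tilde d_i$. Summing (16) gives

$$\xi_{k+1}=\Phi\xi_k+G\sigma_k+\tilde x_0,\qquad \eta_k=\Xi\xi_k.$$

For $s=k-m+1\ge0$ and $0\le j\le m-1$, write

$$\sigma_{s+j}=\sigma_s+j\tilde d_k+r_j,\qquad r_j=\sum_{i<j}(\tilde d_{s+i}-\tilde d_k).$$

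Then $\|r_j\|\le m^2D_\Delta$. By (7) and (12),

$$\operatorname{col}(\eta_{s+j})=O_m\xi_s+T_m\sigma_s+U_m\tilde d_k+H_m\operatorname{col}(Gr_j+\tilde x_0).$$

Multiplying by $Q$ gives $\hat d_k-d_k=QH_m\operatorname{col}(Gr_j+\tilde x_0)$. Since $\|\tilde x_0\|\le D(\mathcal X_0)$, the bound (15) follows.

*Step 2 (Necessity).* If (13) fails, Lemma 1 gives $a$, $b$ and $c\ne0$ with $O_ma+T_mb+U_mc=0$. Define

$$\bar x_0=a,\qquad \bar x_{j+1}=\Phi\bar x_j+G(b+jc).$$

By (7) and (12), $\Xi\bar x_j=0$ for $0\le j\le m-1$. The second differences satisfy

$$\bar x_{j+2}-2\bar x_{j+1}+\bar x_j=\Phi^jv,\qquad v=\bar x_2-2\bar x_1+\bar x_0,$$

so $O_{m-2}v=0$. Since $m-2\ge\nu$, (6) shows that $\Xi\bar x_j$ is affine in $j$. It vanishes at $j=0$ and $j=1$, and hence for all $j$.

Let $(x_j,d_j)$ be the solution with $u\equiv0$ and $d_0=0$ whose initial state and increments are the centers of the given balls. Choose $t>0$ with $t\|a\|\le\varepsilon$ and $t\|c\|\le\varepsilon$. Then

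$$\big(x_j+t\bar x_j,\ d_j+t(b+jc)\big)$$

is admissible and has the same record. For this record, $[\![\mathbf d_k]\!]^+$ contains two points at distance $t\|b+kc\|$. Every estimate lies at least half that distance from one of them. The distance tends to infinity because $c\ne0$, so (4) fails for every DO. ∎
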